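\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\amut}{\alpha^{\mathrm{mut}}}
\DeclareMathOperator{\diam}{diam}

\title{An Elementary Proof of the Local--Global Gap in\\ Individually Fair Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hierarchical clustering is individually fair if its ultrametric contracts no distance and stretches distances to the $k$ nearest neighbors by at most a given slack. Maity and Das state that the minimal slack can be $\Theta(\log n)$ even when all neighborhoods are perfectly uniform. Their argument relies on expanders and on tree embedding theorems. We prove this separation in a few lines from the definitions: the $n$-cycle with its distances truncated at $\ln n$ has minimal slack exactly $\ln n$ for $k=2$. The same proof shows that the slack of a connected $k$-regular graph is its diameter, which covers the original expander family. We also show that two accompanying claims, a local lower bound and a universal $O(\log n)$ upper bound, are false, and we give sharp replacements.
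\end{abstract}

\section{Introduction}

A hierarchical clustering arranges data points as the leaves of a \emph{dendrogram}. The heights at which pairs of points merge form an \emph{ultrametric}~\cite{johnson}. In an ultrametric, short steps never add up to a long distance: if each point of a chain has merged with the next by some height, then the entire chain has merged by that height.

This property conflicts with \emph{individual fairness}~\cite{dwork}, which here asks that nearby points merge early. Maity and Das~\cite{MD} quantify the conflict. For a metric $d$ on $n$ points, they consider ultrametrics $u\ge d$ that satisfy $u\le\alpha d$ on $k$-nearest neighbor pairs, and they write $\alpha^\star(d,k)$ for the least possible slack $\alpha$. They compare it with a local quantity $\amut_k(d)$, the largest ratio between the distances from a point to two of its mutual neighbors. Their central result separates the two.

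\begin{quote}
\textbf{Intrinsic gap} \cite[Proposition 1]{MD}. \emph{For some constant $k$, there are $n$-point metrics $d_n$ with $\amut_k(d_n)=1$ and $\alpha^\star(d_n,k)=\Theta(\log n)$.}
\end{quote}

The lower bound in~\cite{MD} uses the existence of constant-degree expanders, an $\Omega(\log n)$ distortion bound for embedding them into trees, and a strengthening of that bound to edges. The only upper bound offered there is drawn from probabilistic tree embeddings.

Theorem~\ref{thm:gap} proves both bounds with none of these tools. If the neighbor pairs have length $1$ and connect the space, then fairness forces all points to merge by height $\alpha$. The slack is therefore the diameter, which we can set by truncating the metric. The whole proof is in Section~\ref{sec:gap} and uses nothing from later sections.

The rest of Section~\ref{sec:theory} settles the other feasibility statements of~\cite{MD}. Stability and monotonicity hold. The bounds $\alpha^\star\ge\amut_k$ \cite[Theorem 1]{MD} and $\alpha^\star=O(\log n)$ \cite[Theorem 3]{MD} do not. In particular, the upper half of the intrinsic gap needs an argument other than the one in~\cite{MD}.

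Our contributions are the following.
\begin{itemize}
\item We give an elementary proof of the intrinsic gap, with $k=2$, an explicit metric for every $n\ge4$, and the exact value of the slack. The proof also applies to expanders.
\item We refute the local lower bound with three points, and replace it by an exact formula obtained from the classical ultrametric sandwich problem.
\item We deduce that $\alpha^\star$ is stable, is computable in polynomial time, and has worst case $n-1$.
\end{itemize}

\section{Related Work}

\paragraph{Individual fairness and clustering.}
Fairness as a Lipschitz condition is due to Dwork et al.~\cite{dwork}; see~\cite{MV} for an individual notion in flat clustering. The hierarchical model and the gap statement come from~\cite{MD}. So does the idea of making $\amut_k=1$ by taking a regular graph of degree $k$, which we keep. We change the way the slack is bounded.

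\paragraph{Hierarchical clustering and tree embeddings.}
Fakcharoenphol, Rao and Talwar~\cite{FRT} construct a random dominating tree in which each pair has \emph{expected} stretch $O(\log n)$. A single tree can require distortion $\Omega(n)$~\cite{RR}. For a single ultrametric, it is well known that distortion $n-1$ always suffices (see~\cite{HM}) and is necessary for the path (see~\cite[Section 3]{MN}). Our lower bound is the folklore chain argument behind this last fact. We observe that it needs upper bounds only on neighbor pairs, and that on a truncated graph metric the trivial hierarchy matches it. Sun~\cite{sun} also relates dominating ultrametrics of graphs to diameters, in a study of average stretch.

\paragraph{Constrained hierarchical clustering.}
Farach, Kannan and Warnow~\cite{FKW} solve in polynomial time the \emph{sandwich problem} of finding an ultrametric between given lower and upper bounds. The underlying object is the subdominant, or minimax path, ultrametric~\cite{CF,DP}, whose stability is studied in~\cite{CM}. Fair feasibility is a sandwich problem. Theorem~\ref{thm:exact} specializes this known theory, and we include its proof for completeness.

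\section{Problem Setup}

We use the model of~\cite{MD}. Let $d$ be a metric on a set $V$ of $n$ points and let $1\le k<n$. The set $N_k(i)$ consists of the $k$ points of $V\setminus\{i\}$ closest to $i$, with ties resolved by a fixed order.

\begin{definition}[Ultrametric]
An ultrametric is a symmetric function $u:V\times V\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies $u(x,y)\le\max\{u(x,z),u(z,y)\}$ for all $x,y,z$.
\end{definition}

By induction on $m\ge1$, every sequence of points $x_0,\dots,x_m$ then satisfies
\begin{equation}\label{eq:chain}
u(x_0,x_m)\le\max_{1\le t\le m}u(x_{t-1},x_t).
\end{equation}

\begin{definition}[Constrained Pairs]
In the \emph{one-sided} formulation, $\{i,j\}$ is constrained if $j\in N_k(i)$ or $i\in N_k(j)$. In the \emph{mutual} formulation, it is constrained if both hold, in which case $i$ and $j$ are \emph{mutual neighbors}.
\end{definition}

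Both formulations appear in~\cite{MD}, and every numbered result below holds for each of them.

\begin{definition}[Minimal Slack]
Given $\alpha\ge1$ and $\beta\ge0$, an ultrametric $u$ is \emph{feasible} if $u\ge d$ on all pairs (dominance) and $u\le\alpha d+\beta$ on constrained pairs (fairness). For fixed $\beta$, the minimal slack $\alpha^\star(d,k)$ is the infimum of the $\alpha\ge1$ that admit a feasible ultrametric.
\end{definition}

As in the feasibility theory of~\cite{MD}, we take $\beta=0$ unless $\beta$ is mentioned.

\begin{definition}[Local Mutual Heterogeneity Ratio]
The number $\amut_k(d)$ is the maximum of $1$ and all ratios $d(i,\ell)/d(i,j)$ in which $j$ and $\ell$ are both mutual neighbors of $i$.
\end{definition}

The definition in~\cite{MD} lists only the ratios greater than $1$, and Appendix B of that paper assigns the value $1$ when there are none. The two definitions therefore agree.

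\section{Feasibility Theory}
\label{sec:theory}

\subsection{The Intrinsic Gap}
\label{sec:gap}

We begin with the main result. Graphs are simple and unweighted.

\begin{theorem}[Intrinsic Gap]\label{thm:gap}
Let $G$ be a connected $k$-regular graph with shortest-path metric $d_G$. Let $1<L\le\diam G$, and put $d=\min\{d_G,L\}$. Then $d$ is a metric, and
\[
\amut_k(d)=1,\qquad \alpha^\star(d,k)=L.
\]
In particular, for every $n\ge4$ there is an $n$-point metric $d_n$ with $\amut_2(d_n)=1$ and $\alpha^\star(d_n,2)=\ln n$.
\end{theorem}

\begin{proof}
The function $d$ is a metric because $\min\{s+t,L\}\le\min\{s,L\}+\min\{t,L\}$ for $s,t\ge0$. Each point is at distance $1$ from its $k$ graph neighbors and strictly farther from all other points. So the constrained pairs are exactly the edges of $G$, and $\amut_k(d)=1$.

If $u$ is feasible with slack $\alpha$, then $u\le\alpha$ on every edge. Since $G$ is connected, \eqref{eq:chain} gives $u\le\alpha$ on every pair. By dominance,
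\[
L=\max d\le\max u\le\alpha .
\]
Conversely, the ultrametric equal to $L$ on all distinct pairs dominates $d$ and is fair with slack $L$.

For the last statement, take the $n$-cycle and $L=\ln n$, noting that $1<\ln n\le\lfloor n/2\rfloor$ for $n\ge4$.
\end{proof}

This proves \cite[Proposition 1]{MD} in full, and no tie-breaking is involved. The proof also covers the variants of the statement. The constant ultrametric satisfies $u\le Ld$ on \emph{all} pairs, so $L$ is also the least all-pairs distortion of a dominating ultrametric, which is the quantity displayed in \cite[Appendix B]{MD}. For fixed $\beta>0$, replacing $\alpha$ by $\alpha+\beta$ in the proof gives $\alpha^\star=\max\{1,L-\beta\}$.

Taking $L=\diam G$ leaves the graph metric unchanged and recovers the family used in~\cite{MD}.

\begin{corollary}[Regular Graphs]\label{cor:regular}
If $G$ is connected, $k$-regular and not complete, then $\amut_k(d_G)=1$ and $\alpha^\star(d_G,k)=\diam G$. For a family of $k$-regular expanders, this slack is $\Theta(\log n)$.
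\end{corollary}

Expansion thus serves only to make the diameter logarithmic. The standard estimate is recalled in Appendix~\ref{app:diam}.

\subsection{Necessary and Sufficient Slack}

According to \cite[Theorem 1]{MD}, every feasible slack is at least $\amut_k(d)$. This fails already on three points.

\begin{proposition}[Failure of the Local Threshold]\label{prop:counter}
For every $M>1$ there is a metric with $\amut_2(d)=M$ and $\alpha^\star(d,2)=1$.
\end{proposition}

\begin{proof}
Let $V=\{i,j,\ell\}$, with $d(i,j)=1$ and $d(i,\ell)=d(j,\ell)=M$. Any two points are mutual neighbors, so $\amut_2(d)=M$. Since $d$ is an ultrametric, $u=d$ is feasible with slack $1$.
\end{proof}

The argument in~\cite{MD} ends with the inequality $u(j,\ell)\le\alpha d(i,j)$, which fairness does not supply. The correct threshold depends on paths of constrained pairs.

\begin{definition}[Bottleneck Distance]
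For $x\ne y$, let $b(x,y)$ be the least $r$ such that $x$ and $y$ are joined by a path of constrained pairs, each of length at most $r$ under $d$. If no path of constrained pairs joins them, let $b(x,y)=\infty$.
\end{definition}

\begin{theorem}[Exact Slack; cf.~\cite{FKW}]\label{thm:exact}
A feasible ultrametric for $(\alpha,\beta)$ exists if and only if $d(x,y)\le\alpha b(x,y)+\beta$ for all $x\ne y$. Consequently,
\begin{equation}\label{eq:exact}
\alpha^\star(d,k)=\max\Bigl\{1,\ \max_{x\ne y,\ b(x,y)<\infty}\frac{d(x,y)-\beta}{b(x,y)}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
If $u$ is feasible and $b(x,y)<\infty$, then \eqref{eq:chain}, applied to a path attaining $b(x,y)$, gives $d(x,y)\le u(x,y)\le\alpha b(x,y)+\beta$.

Conversely, assume the condition. Let $\Delta=\max d$, set $u(x,x)=0$, and set
\begin{equation}\label{eq:u}
u(x,y)=\min\{\alpha b(x,y)+\beta,\ \Delta\}\qquad(x\ne y).
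\end{equation}
Concatenating paths shows that $b(x,y)\le\max\{b(x,z),b(z,y)\}$ for distinct $x,y,z$. A nondecreasing function of $b$ inherits this inequality, so $u$ is an ultrametric. It dominates $d$ by assumption. It is fair because $b\le d$ on constrained pairs.
\end{proof}

\subsection{Stability}

By \eqref{eq:exact}, the slack is a maximum of ratios, just as $\amut_k$ is. The ratio estimate behind \cite[Theorem 2]{MD} therefore applies to both quantities.

\begin{theorem}[Stability]\label{thm:stable}
Let $\delta$ be the least positive distance of $d$, and let $d'$ be a metric with $\|d-d'\|_\infty\le\varepsilon<\delta$. Suppose that $d(i,j)+2\varepsilon<d(i,\ell)$ whenever $j\in N_k(i)$ and $\ell\notin N_k(i)\cup\{i\}$. Then both $F=\amut_k$ and $F=\alpha^\star(\cdot,k)$ satisfy
\[
|F(d')-F(d)|\le\frac{\varepsilon\,(F(d)+1)}{\delta-\varepsilon}.
\]
\end{theorem}

\begin{proof}
By hypothesis, $d$ and $d'$ have the same neighborhoods, and hence the same paths of constrained pairs. So each finite bottleneck distance changes by at most $\varepsilon$. In both cases, $F(d)$ is the maximum of $1$ and a list of ratios $p/q$ with $q\ge\delta$, and $F(d')$ is obtained by replacing each by a ratio $p'/q'$ with $|p'-p|,|q'-q|\le\varepsilon$. The claim follows from
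\[
\Bigl|\frac{p'}{q'}-\frac pq\Bigr|
=\frac{|(p'-p)-(p/q)(q'-q)|}{q'}
\le\frac{\varepsilon\,(1+F(d))}{\delta-\varepsilon}.\qedhere
\]
\end{proof}

For $F=\amut_k$ and $\varepsilon<\delta/2$, this gives the bound $2\varepsilon(\amut_k(d)+1)/\delta$ of~\cite{MD}.

\subsection{A Sharp Upper Bound}

We finally determine how large the slack can be.

\begin{theorem}[Monotonicity and Worst Case]\label{thm:upper}
Every metric on $n\ge2$ points satisfies
\[
\alpha^\star(d,1)\le\dots\le\alpha^\star(d,n-1)\le n-1.
\]
For $d(i,j)=|i-j|$ on $\{1,\dots,n\}$, we have $\alpha^\star(d,k)=n-1$ whenever $2\le k<n$.
\end{theorem}

\begin{proof}
Increasing $k$ only adds constraints, as observed in \cite[Theorem 4]{MD}. A simple path has at most $n-1$ edges, so the triangle inequality gives $d\le(n-1)b$. The upper bound follows from \eqref{eq:exact}. On the line with $k\ge2$, consecutive points are mutual neighbors, so $b(1,n)=1$, while $d(1,n)=n-1$.
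\end{proof}

The line is thus a counterexample to the $O(\log n)$ bound of \cite[Theorem 3]{MD}. The argument given there treats the expected stretch guarantee of~\cite{FRT} as though one tree achieved it for all pairs simultaneously.

\section{Computing a Fair Hierarchy}

The complexity of deciding feasibility is left open in~\cite{MD}. It is polynomial, either by~\cite{FKW} or directly by Theorem~\ref{thm:exact}. Initialize $b=d$ on constrained pairs, $b=0$ on the diagonal, and $b=\infty$ elsewhere. For each $z\in V$ in turn, apply the Floyd--Warshall update
\[
b(x,y)\gets\min\bigl\{b(x,y),\ \max\{b(x,z),b(z,y)\}\bigr\}\qquad\text{for all }x,y.
\]
By induction, after each round $b(x,y)$ is optimal among paths whose interior points have been processed. This computes the bottleneck distances in $O(n^3)$ operations. Then \eqref{eq:exact} gives the minimal slack, and \eqref{eq:u} gives a hierarchy attaining it.

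\section{Conclusion and Future Work}

The gap between local uniformity and global slack follows from connectivity and diameter alone. A truncated cycle realizes the logarithmic separation exactly, and the worst case is linear in $n$. Our results concern feasibility only. We have not addressed the optimization problem of~\cite{MD}, which minimizes $\sum_{i<j}d(i,j)u(i,j)$ over feasible ultrametrics.

\appendix

\section{Proof of Corollary~\ref{cor:regular}}
\label{app:diam}

\begin{proof}
The first assertion is Theorem~\ref{thm:gap} with $L=\diam G\ge2$.

For the second, fix $k$ and $h>0$, and suppose that at least $h|S|$ edges leave every vertex set $S$ with $|S|\le n/2$. A ball of radius $r$ has at most $(k+1)^r$ vertices, so $\diam G\ge\ln n/\ln(k+1)$.

A ball with at most $n/2$ vertices grows by a factor of at least $1+h/k$ when its radius increases by one. Hence every ball of radius $r=\lceil\ln n/\ln(1+h/k)\rceil$ has more than $n/2$ vertices. Any two such balls meet, so $\diam G\le2r$. Thus $\diam G=\Theta(\log n)$.
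\end{proof}

\end{document}
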